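# How Often Must the Gain Be Recomputed in Adaptive Backstepping of a Benchmark Hyperbolic PDE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive backstepping renews its gain kernel whenever the parameter estimate moves, and neural operators (NOs) were brought into adaptive PDE control to make each renewal cheap. We ask how many renewals are needed. The plant is a transport PDE with an unknown recirculation coefficient bounded by $B\ge1$. Its state is measured exactly, and its initial state and distributed disturbance obey a known $L^2$ bound. We consider controllers that are linear and time-invariant, apart from a feedforward term, between at most $n$ updates.

We prove that the smallest worst-case peak of the state is $e^{(1+1/n)B}$, up to factors polynomial in $B$ and independent of $n$. The upper bound is achieved by backstepping with at most $n$ evaluations of an NO of accuracy $1/(8(1+B))$, and this design also regulates the state to zero. The lower bound allows arbitrary gains, estimators and triggers. Thus a single update gives the peak $e^{2B}$, and order $B/\ln B$ updates are necessary and sufficient to come within a polynomial factor of the peak $e^B$ available when the coefficient is known.

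## 1. Introduction

Lamarque, Bhan, Shi and Krstic [1] combined an online parameter estimator with an NO, trained offline, that maps the estimate to a backstepping kernel. Their starting point is that adaptive control calls for a new kernel at every time step. They reduce the cost of each kernel. We study the other factor in the computational cost, the number of kernels, for the same plant.

Let $P_n(B)$ be the smallest worst-case peak of the state that a controller with at most $n$ updates can guarantee, for exact state measurement and data of size at most one (Definition 1). We show that, for all $B\ge1$ and $n\ge1$,

$$
10^{-7}B^{-6}\,e^{(1+1/n)B}\ \le\ P_n(B)\ \le\ 128(1+B)^4\,e^{(1+1/n)B}.\tag{1}
$$

Informally, the exponent arises as follows. An output of $L^2$ size $Y$ determines the coefficient to within $1/Y$, so the remaining error acts like a unit disturbance. This disturbance grows by $e^{Bh}$ while a feedback law is held for a time $h$, and by another $e^B$ while the correction crosses the domain. A law can be kept forever only once $Y$ is about $e^B$, which takes at least about one time unit. The $n$ updates cut that unit into $n$ pieces.

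***Adaptive backstepping with few updates.*** The nominal design is due to Krstic and Smyshlyaev [2], and continuously updated adaptive versions appear in [3], [4]. Regulation-triggered least squares identifies constant parameters after finitely many events in the absence of disturbances, for ODEs [5] and for a parabolic PDE [6]. A hyperbolic version is in [7]. Our identifier is in this spirit, but the disturbance rules out exact identification. Updating when the regressor energy has grown by a fixed factor is an idea from [8].

***Neural operators for PDE control.*** Approximate kernels were introduced in [9], and the gain-only analysis that we use is developed in [1], [10]. The adaptive scheme of [1] has been extended to nonlinear Volterra PDEs [11], again with an evaluation at every step. Event-triggered gain scheduling, with exact kernels [12] or with NOs [13], saves evaluations when the coefficients are known and time-varying. These works give sufficient conditions for stability. To our knowledge, none bounds from below what a limited number of updates must cost.

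***Limits of adaptation.*** Ho [14] found the exact minimax peak for a scalar discrete-time plant with unlimited updates, and showed that committing to a frozen gain is costly. Budgets on policy changes are studied for bandit regret in [15], [16]. Our lower bound borrows two devices. One is to hide a parameter change in the disturbance, as is usual in set-membership arguments. The other is the conformal mapping approach to gain margins of Khargonekar and Tannenbaum [17].

***Contributions.*** Theorem 1 gives an NO-based design that attains the upper bound in (1). It leaves the loop open until the control it would apply becomes large. Its guarantee is singly exponential in $B$ and allows disturbances. The disturbance-free estimates of [1] are doubly exponential in $B$ for unit data and assume that the parameter estimate stays Lipschitz. Here the NO is evaluated only on the set where it is accurate, by construction. On the other hand, we need a known bound on the data, which [1] does not, and we do not obtain Lyapunov stability.

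Theorem 2 shows that no controller with $n$ updates has a better exponent, whether or not it is based on backstepping. Proposition 1 shows that, for $B\ge5$, no finite number of updates suffices without a known bound on the data.

***Paper outline.*** Section 2 poses the problem, and Section 3 collects kernel estimates. Section 4 presents the design and the main results. Section 5 analyzes the design, and Section 6 proves the lower bound.

***Notation.*** We write $\|\cdot\|$ for the norm of $L^2(0,1)$, and

$$
\|f\|_B=\|e^{-Bx}f\|,\qquad \|d\|_2^2=\int_0^\infty\|d(\cdot,t)\|^2dt,\qquad f*g(x)=\int_0^xf(x-\zeta)g(\zeta)\,d\zeta .
$$

Throughout, $B\ge1$, $\mu=1+B$ and $e_\lambda(s)=e^{\lambda s}$.

| Object | Symbol |
|---|---|
| kernel operator and its approximation | $\mathcal K$, $\hat{\mathcal K}$ |
| kernel of the true plant | $k=\mathcal K(\beta)$ |
| exact kernel of an estimate | $\breve k=\mathcal K(\hat\beta)$ |
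| implemented kernel | $\hat k=\hat{\mathcal K}(\hat\beta)$ |

## 2. Exact Backstepping and Controllers with a Budget of Updates

The plant is that of [1] with a disturbance added:

$$
u_t(x,t)=u_x(x,t)+\beta(x)y(t)+d(x,t),\qquad y(t)=u(0,t),\qquad u(1,t)=U(t).\tag{2}
$$

The unknown $\beta$ lies in the set $H$ of functions that are bounded by $B$ and are $\ell$-Lipschitz. Here $\ell\in[0,\infty]$ is fixed, and $\ell=\infty$ means that no regularity is required. No constant below depends on $\ell$. The set $H$ is closed and convex in $L^2(0,1)$.

The initial state $u_0$ and the disturbance satisfy

$$
\|u_0\|+\|d\|_2\le1.\tag{3}
$$

Any other known bound reduces to this one by scaling.

Solutions are understood along characteristics. If $\omega_t=\omega_x+\phi$, then

$$
\omega(x,t)=\omega^{\rm in}(x+t)+\int_0^t\phi(x+t-s,s)\,ds,\tag{4}
$$

where $\phi=0$ for $x>1$, $\omega^{\rm in}=\omega(\cdot,0)$ on $[0,1]$, and $\omega^{\rm in}(1+t)=\omega(1,t)$. The integral term has norm at most $\int_{\max(t-1,0)}^t\|\phi(s)\|ds$.

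The kernel $k=\mathcal K(\beta)$ solves

$$
k=-\beta+\beta*k.\tag{5}
$$

This equation is symmetric in $k$ and $\beta$, which is the involution property observed in [1, App. A]. It gives the pair of transformations

$$
w=u-k*u,\qquad u=w-\beta*w.\tag{6}
$$

For any input $U$ (see Appendix A),

$$
w_t=w_x+d-k*d,\qquad w(0,t)=y(t),\qquad w(1,t)=v(t):=U(t)-k*u(1,t).\tag{7}
$$

If $\beta$ is known, the choice $v=0$ and Lemma 1 below give $\|u(t)\|\le\mu e^B$. This is optimal up to a polynomial factor. Indeed, $\beta\equiv B$, $u_0\equiv1$, $d=0$ give $u(x,t)=e^{Bt}$ for $x<1-t$, whatever the input, so

$$
\|u(1-1/B)\|\ge B^{-1/2}e^{B-1}.\tag{8}
$$

**Definition 1** *[Controller with $n$ updates.]* An $n$-update controller chooses times $0=\tau_0\le\tau_1\le\dots\le\tau_n\le\tau_{n+1}=\infty$, some of which may be infinite. On $[\tau_j,\tau_{j+1})$ it applies

$$
U(t)=f_j(t)+\int_0^1g_j(x)u(x,t)\,dx+\int_{\tau_j}^t\!\int_0^1G_j(x,t-s)u(x,s)\,dx\,ds,\tag{9}
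$$

with $f_j\in L^2_{\rm loc}$, $g_j\in L^2(0,1)$ and $G_j\in L^2_{\rm loc}([0,\infty);L^2(0,1))$. The triple $(f_j,g_j,G_j)$ is any function of the state on $[0,\tau_j]$. Whether $\tau_j\le t$ is decided from the state on $[0,t]$. We set

$$
P_n(B)=\inf\ \sup\ \sup_{t\ge0}\|u(t)\|,\tag{10}
$$

where the infimum is over $n$-update controllers and the outer supremum is over $\beta\in H$ and data satisfying (3).

The class contains static gains of any size, dynamic compensators with resets, and open-loop signals. The estimator and the trigger may be nonlinear and may run continuously. Between updates, (4) and (9) reduce to linear Volterra equations for $(y,U)$, so there is a unique solution $u\in C([0,\infty);L^2)$ with $y\in L^2_{\rm loc}$.

## 3. Properties of the Exact and Approximate Kernels

**Lemma 1** *[Bounds on the transformation.]* Let $\beta\in H$ and $k=\mathcal K(\beta)$. Then $|k(x)|\le Be^{Bx}$. For $f\in L^2(0,1)$ and $\xi\in[0,1]$,

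$$
\|f-k*f\|_{L^2(0,\xi)}\le e^{B\xi}\|f\|_{L^2(0,\xi)},\qquad \|f-k*f\|_B\le\mu\|f\|_B,\qquad \|f-\beta*f\|\le\mu\|f\|.\tag{11}
$$

*Proof.* The bound on $k$ is Grönwall's inequality applied to (5). Young's inequality then gives (11), because $1+\int_0^\xi|k|\le e^{B\xi}$, $\int_0^1e^{-Bx}|k|\le B$ and $\int_0^1|\beta|\le B$. ∎

We use any map $\hat{\mathcal K}$ that satisfies

$$
\|\hat{\mathcal K}(\hat\beta)-\mathcal K(\hat\beta)\|\le\frac1{8\mu}\qquad\text{for all }\hat\beta\in H.\tag{12}
$$

The exact operator qualifies. For $\ell<\infty$ and every $\epsilon>0$, there is a DeepONet whose sup-norm error on $H$ is below $\epsilon$ [1, Sec. 7], [9]. So in that case (12) can be met by an NO.

**Lemma 2** *[Error in the control.]* Let $\beta,\hat\beta\in H$, $\hat k=\hat{\mathcal K}(\hat\beta)$ and $w=u-k*u$. Under (12),

$$
|(\hat k-k)*u(1)|\le e^B\|\beta-\hat\beta\|\min\{\mu\|w\|_B,\|w\|\}+\tfrac18\|w\|.\tag{13}
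$$

*Proof.* Put $\tilde\beta=\beta-\hat\beta$ and $\tilde k=\hat k-\breve k$. By (6), and by (5) for both $k$ and $\breve k$,

$$
(\hat k-k)*u=(\rho_1+\rho_2)*w,\qquad \rho_1=\tilde\beta-\breve k*\tilde\beta,\qquad \rho_2=\tilde k-\beta*\tilde k .
$$

Lemma 1 gives $\|\rho_1\|\le e^B\|\tilde\beta\|$, $\|\rho_1\|_B\le\mu\|\tilde\beta\|$ and $\|\rho_2\|\le1/8$. By Cauchy–Schwarz, $|\rho*w(1)|$ is bounded by both $\|\rho\|\|w\|$ and $e^B\|\rho\|_B\|w\|_B$. ∎

## 4. Adaptive Design with $n$ Kernel Evaluations

Fix $n\ge1$ and set

$$
q=e^{B/n},\qquad A=qe^B=e^{(1+1/n)B},\qquad \Pi=64\mu^3A,\qquad Y(t)=\|y\|_{L^2(0,t)}.
$$

The kernel is evaluated at the times

$$
t_j=\inf\{t:Y(t)=Y_j\},\qquad Y_j=8q^j,\qquad j=1,\dots,n,\tag{14}
$$

with $\inf\emptyset=\infty$ and $t_{n+1}=\infty$. At time $t_j$ we compute

$$
\hat\beta_j=\operatorname{Proj}_H\left(\frac1{Y_j^2}\int_0^{t_j}y(s)\,(u_t-u_x)(\cdot,s)\,ds\right),\qquad \hat k_j=\hat{\mathcal K}(\hat\beta_j),\tag{15}
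$$

where $\operatorname{Proj}_H$ is the nearest-point projection in $L^2(0,1)$. This is least squares constrained to $H$. The signal $u_t-u_x=\beta y+d$ is the derivative of the measured state along characteristics. Its use relies on exact measurement.

The candidate control is

$$
\hat U(t)=\hat k_j*u(1,t),\qquad t\in[t_j,t_{j+1}),\quad j\ge1.\tag{16}
$$

It is applied only from the closing time $t_c$ onward:

$$
t_c=\min\big\{t_n,\ \inf\{t\ge t_1:|\hat U(t)|\ge\Pi\}\big\},\qquad U(t)=\begin{cases}0,&t<t_c,\\ \hat U(t),&t\ge t_c.\end{cases}\tag{17}
$$

The applied gain changes at $t_c\ge t_1$ and at those $t_j$ that exceed $t_c$. Hence this is an $n$-update controller, and it evaluates $\hat{\mathcal K}$ at most $n$ times.

**Theorem 1** *[Peak and regulation with $n$ kernel evaluations.]* Let $B\ge1$ and $n\ge1$, and let $\hat{\mathcal K}$ satisfy (12). For every $\beta\in H$ and all data satisfying (3), the plant (2) under (14)–(17) satisfies

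$$
\max\{\|u(t)\|,|U(t)|\}\le128(1+B)^4e^{(1+1/n)B}\qquad\text{for all }t\ge0,\tag{18}
$$

and $\|u(t)\|\to0$ as $t\to\infty$.

**Theorem 2** *[Lower bound for all $n$-update controllers.]* Let $B\ge1$ and $n\ge1$. For every $n$-update controller there are a constant coefficient $\beta\equiv b\in[B-1,B]$ and data satisfying (3) such that

$$
\sup_{t\ge0}\|u(t)\|\ge10^{-7}B^{-6}e^{(1+1/n)B}.\tag{19}
$$

Together the theorems give (1), from which the following is immediate.

**Corollary 1** *[Number of updates needed.]* For each fixed $n\ge1$,

$$
\lim_{B\to\infty}\frac{\ln P_n(B)}B=1+\frac1n .
$$

With $n=\lceil B/\ln(1+B)\rceil$, we have $P_n(B)\le128(1+B)^5e^B$. Conversely, for $m\ge0$, the inequality $P_n(B)\le B^me^B$ forces

$$
n\ge \frac{B}{(m+6)\ln B+17}.
$$

The bound (18) scales with the prior bound in (3), and not with the actual size of the data. A small initial state may grow until the thresholds are met.

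## 5. Analysis of the Design

This section proves Theorem 1. The variable $w$ is built from the true kernel $k$. Define

$$
V(t)=\sup_{0\le s<t}|v(s)|,\qquad E(t)=\hat U(t)-k*u(1,t),
$$

with $V(0)=0$. Since $v$ is piecewise continuous, $V(t)$ is finite. Note that $v=E-\hat U$ on $[t_1,t_c)$, and $v=E$ from $t_c$ onward.

We use four estimates. First, the argument of the projection in (15) differs from $\beta$ by $Y_j^{-2}\int_0^{t_j}y\,d\,ds$. Cauchy–Schwarz, (3) and nonexpansiveness of the projection give

$$
\|\hat\beta_j-\beta\|\le1/Y_j.\tag{20}
$$

Second, (4) applied to (7), together with (3) and (11), gives

$$
\|w(t)\|\le e^B+V(t).\tag{21}
$$

Third, for $t\le t_c+1$ let $\xi(t)=\min\{1,t_c+1-t\}$. No nonzero input has yet reached $(0,\xi(t))$, so (4) applied to (2) gives

$$
\|u(t)\|_{L^2(0,\xi(t))}\le1+BY(t).\tag{22}
$$

For $t\ge t_1$ the right side is at most $\mu Y(t)$.

Fourth, $Y(t)\le qY_j$ on $[t_j,t_{j+1})$ for $j<n$, and $Y_n=8e^B$. Hence (13) and (20) give

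$$
|E(t)|\le\begin{cases}\dfrac{\mu A}{Y(t)}\|w(t)\|_B+\dfrac18\|w(t)\|,&t_1\le t<t_n,\\[2mm] \dfrac14\|w(t)\|,&t\ge t_n.\end{cases}\tag{23}
$$

**Lemma 3** *[The open-loop phase.]* For every finite $T\le t_c$ we have $V(T)\le\frac{33}{28}\Pi$. If $t_c<t_n$, then $\|w(t_c)\|\ge\Pi/(2B)$.

*Proof.* For $t<t_1$, (22) and Lemma 1 give

$$
|v(t)|\le\|k\|\|u(t)\|\le Be^B(1+8Bq)\le\Pi .
$$

For $t_1\le t\le t_c$ with $t<t_n$, (11) and (22) give $\|w(t)\|_B\le\mu^2Y(t)$. By (21) and (23),

$$
|E(t)|\le\mu^3A+\tfrac18(e^B+V(t))\le\tfrac1{32}\Pi+\tfrac18V(t).\tag{24}
$$

On $[t_1,t_c)$ we have $|\hat U|<\Pi$. Therefore $V(T)\le\frac{33}{32}\Pi+\frac18V(T)$, which is the first claim.

Suppose $t_c<t_n$. Since $\hat U$ is right-continuous, $|\hat U(t_c)|\ge\Pi$. By (24), $|E(t_c)|\le\Pi/2$. Hence $|k*u(1,t_c)|\ge\Pi/2$. Finally $k*u=-\beta*w$ by (6), so $B\|w(t_c)\|\ge\Pi/2$. ∎

The next lemma is the reason for the delayed closing in (17). When the loop is closed early, the output must already be growing, and that growth improves the estimate in time.

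**Lemma 4** *[Information gained after closing.]* If $t_c<t_n$, then

$$
Y(t)\ge8\mu A\,e^{-B\xi(t)}\qquad\text{for }t_c\le t\le t_c+1.\tag{25}
$$

In particular, $t_n\le t_c+1$.

*Proof.* Write $\xi=\xi(t)$. Between times $t_c$ and $t$, the part of $w(\cdot,t_c)$ on $(0,1-\xi)$ leaves through $x=0$ as the output $y$, and the remainder moves to $(0,\xi)$. The forcing in (7) changes these two pieces jointly by at most $e^B\|d\|_2\le e^B$ in norm. Using (11) and (22),

$$
\|w(t_c)\|\le Y(t)+\|w(t)\|_{L^2(0,\xi)}+e^B\le2\mu e^{B\xi}Y(t)+e^B .
$$

Lemma 3 and $e^B\le\Pi/(4B)$ now give $Y(t)\ge\Pi e^{-B\xi}/(8\mu^2)$, which is (25). At $t=t_c+1$ the right side of (25) exceeds $Y_n$. ∎

*Proof of Theorem 1.*

**Part A: Boundedness.** Let $t_c\le t<t_n$. By Lemma 4, $t\le t_c+1$. Split the weighted norm at $\xi=\xi(t)$. On $(0,\xi)$, $w$ depends only on the restriction of $u$ to $(0,\xi)$, so (11) and (22) give

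$$
\|w(t)\|_B\le\mu^2Y(t)+e^{-B\xi}\|w(t)\|.
$$

Substituting this into (23) and using (25),

$$
|v(t)|\le\mu^3A+\left(\frac{\mu Ae^{-B\xi}}{Y(t)}+\frac18\right)\|w(t)\|\le\mu^3A+\frac14\|w(t)\|.
$$

By (23), the final bound also holds for $t\ge t_n$. With (21), we obtain $|v(t)|\le\frac1{32}\Pi+\frac14V(t)$ for all $t\ge t_c$. Combining this with Lemma 3 gives $V(T)\le\frac{33}{28}\Pi$ for every $T$.

Hence $|v|\le2\Pi$ and $\|w\|\le2\Pi$. Since $u=w-\beta*w$ and $U=v-\beta*w(1,\cdot)$, both $\|u\|$ and $|U|$ are at most $2\mu\Pi$. This is (18).

**Part B: Regulation.** Suppose $t_n<\infty$. For $t\ge t_n+1$, (4), (7) and (23) give

$$
\|w(t)\|\le\tfrac14\sup_{t-1\le s\le t}\|w(s)\|+e^B\int_{t-1}^t\|d(s)\|\,ds .
$$

The integral tends to zero and $\|w\|$ is bounded. Thus $\limsup\|w(t)\|=0$, and $\|u(t)\|\to0$ by (11).

Suppose instead $t_n=\infty$. Then $t_c=\infty$ by Lemma 4, so $U\equiv0$, and $y\in L^2(0,\infty)$ by (14). For $t\ge1$, (4) gives

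$$
\|u(t)\|\le\int_{t-1}^t\big(B|y(s)|+\|d(s)\|\big)\,ds\to0. \qquad ∎
$$

## 6. A Lower Bound for Every Controller with $n$ Updates

We first note that a large target state produces a large peak, whatever the controller does afterwards.

**Lemma 5** *[From the target state to the peak.]* Let $\beta\in H$ and $d=0$ after time $T$. For any input,

$$
\|y\|_{L^2(t,t+1/B)}\le e\|u(t)\|\quad(t\ge T),\qquad \sup_{t\ge T}\|u(t)\|\ge\frac{\|w(T)\|}{e\sqrt\mu}.
$$

*Proof.* By (7), $y(t+x)=w(x,t)$ for $t\ge T$ and $0<x<1$. The first claim is then (11) with $\xi=1/B$. For the second, cover $[T,T+1]$ by $\lceil B\rceil\le\mu$ intervals of length $1/B$ and sum the squares. ∎

From now on $\beta\equiv b\in[B-1,B]$, the initial state is constant, and $d=d(t)$ does not depend on $x$. Then $k=-be_b$. For $0\le t\le1$, (4) gives

$$
\dot y=by+d,\qquad u(x,t)=y(t)+p(x+t-1),\tag{26}
$$

where $p=U-y$ on $[0,1]$ and $p=0$ at negative arguments. In particular, the input does not affect $y$ on $[0,1]$.

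Fix an $n$-update controller, and put

$$
a=\frac1{8B},\qquad \psi=a\,\mathbf 1_{[0,1/B]}.
$$

A *history* is a closed-loop trajectory of this kind on $[0,\tau]$, where $\tau=\tau_j$ for some $j$. For $\lambda\in[B-1,B]$ and $\sigma\in\{0,1\}$, its *continuation* $(\lambda,\sigma)$ has the same initial state, the coefficient $\lambda$, and the disturbance

$$
d(t)+(b-\lambda)y(t)\quad\text{for }t\le\tau,\qquad \sigma\psi(t-\tau)\quad\text{for }t>\tau.\tag{27}
$$

The right side of (2) is unchanged on $[0,\tau]$. So every continuation reproduces the history, including the controller's choice of its $j$-th law. The *held response* to a continuation is the solution obtained if that law is kept for all $t\ge\tau$.

Let $\tau+h\le1$. By (26), each held response has

$$
y(\tau+s)=y(\tau)e_\lambda(s)+\sigma\,\psi*e_\lambda(s),\qquad 0\le s\le h.\tag{28}
$$

If the outputs of two held responses differ by $\eta(s)$ at time $\tau+s$, their states at time $\tau+h$ differ by

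$$
\eta(h)+(\mathcal C\eta)(x+h-1),\qquad \mathcal C\eta=c\eta+\gamma*\eta.\tag{29}
$$

Here $c\in\mathbb R$ and $\gamma\in L^1(0,h)$ depend only on the held law, and $\mathcal C\eta$ vanishes at negative arguments (Appendix B).

The next lemma is the main step. A time-invariant law that cancels a fresh disturbance for every coefficient in an interval must react violently to a change of coefficient within that interval.

**Lemma 6** *[Cost of holding a law.]* Let $B\ge20$ and $1/B\le h\le1-\tau$. Suppose that $y(\tau)>0$, and that $\theta=a/y(\tau)$ satisfies $b-\theta\ge B-1$. Then some continuation with $\lambda\in[b-\theta,b]$ has a held response with

$$
\|w(\tau+h)\|\ge\frac a{400}B^{-5/2}e^{B(1+h)},\tag{30}
$$

where $w$ is formed with the kernel $-\lambda e_\lambda$ of that continuation.

*Proof.* Put $b'=b-\theta$. Let $u^{\lambda,\sigma}$ and $w^{\lambda,\sigma}$ be the held responses at time $\tau+h$. Let $W$ be the supremum of $\|w^{\lambda,\sigma}\|$ over $\lambda\in[b',b]$ and $\sigma\in\{0,1\}$, which we may assume finite. Write $\eta_\lambda=\psi*e_\lambda$ and $F_\lambda=\mathcal C\eta_\lambda$. Since $\partial_\lambda e_\lambda=e_\lambda*e_\lambda$ and $\mathcal C$ commutes with convolutions,

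$$
\partial_\lambda F_\lambda=e_\lambda*F_\lambda.\tag{31}
$$

**Response to a fresh disturbance.** Let $\delta u=u^{\lambda,1}-u^{\lambda,0}$, and define $\delta w$ in the same way. By (28) and (29),

$$
\delta u(x)=\eta_\lambda(h)+F_\lambda(x+h-1).
$$

By (6), $e_\lambda*\delta u(x)=\int_0^x\delta w$, which has norm at most $2W$. In view of (31), this says

$$
\left\|\eta_\lambda(h)\frac{e^{\lambda x}-1}\lambda+\partial_\lambda F_\lambda(x+h-1)\right\|\le2W .
$$

Integrating over $\lambda\in[b',b]$ gives

$$
\left\|\int_{b'}^b\eta_\lambda(h)\frac{e^{\lambda x}-1}\lambda\,d\lambda\right\|\le2\theta W+\|F_b-F_{b'}\|_{L^2(0,h)}.\tag{32}
$$

**Response to a change of coefficient.** Apply (29) to $u^{b,0}-u^{b',0}$, for which $\eta=(a/\theta)(e_b-e_{b'})$. This difference of states has norm at most $2\mu W$ by (11), and $|\eta(h)|\le ae^{Bh}$. Therefore

$$
\|\mathcal C(e_b-e_{b'})\|_{L^2(0,h)}\le\theta\left(\frac{2\mu W}a+e^{Bh}\right).
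$$

Now $F_b-F_{b'}=\psi*\mathcal C(e_b-e_{b'})$, $\|\psi\|_{L^1}=a/B$ and $\mu\le2B$. Hence

$$
\|F_b-F_{b'}\|_{L^2(0,h)}\le\theta\left(4W+\frac aBe^{Bh}\right).\tag{33}
$$

**Comparison.** For $\lambda\in[B-1,B]$ we have $\eta_\lambda(h)\ge(a/B)e^{Bh-2}$, since $h\ge1/B$. For $x\ge1-1/B$ we also have $(e^{\lambda x}-1)/\lambda\ge(e^{B-2}-1)/B$. Restrict the norm on the left of (32) to these $x$, use (33), and divide by $\theta$. For $B\ge20$ this gives

$$
6W\ge\frac aBe^{Bh}\left(\frac{e^{B-2}-1}{e^2B^{3/2}}-1\right)\ge\frac a{60}B^{-5/2}e^{B(1+h)}.
$$

So $W$ strictly exceeds the right side of (30). ∎

The last law is held forever. The following lemma shows that it can tolerate only an exponentially short interval of coefficients. The time $\tau$ is arbitrary here.

**Lemma 7** *[Margin of a law held forever.]* Let $I\subset[B-1,B]$ be a closed interval with midpoint $b_0$ and length $|I|>0$. If the held responses to all continuations with $\lambda\in I$ are bounded in $L^2(0,1)$, then

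$$
|I|\le16\,b_0e^{-b_0}.\tag{34}
$$

*Proof.* Move the time origin to $\tau$. The difference of the held responses to $(\lambda,1)$ and $(\lambda,0)$ is the response of a linear time-invariant loop, starting from rest, to $d=\psi$. Call its output $y_\lambda$.

By Lemma 5, the $L^2$ norms of $y_\lambda$ on unit intervals are uniformly bounded. Its Laplace transform $\mathcal Ly_\lambda$ is therefore holomorphic for $\operatorname{Re}s>0$. The function $\mathcal L\psi=a(1-e^{-s/B})/s$ has no zeros there, so $S_\lambda=\mathcal Ly_\lambda/\mathcal L\psi$ is holomorphic as well.

The loop with coefficient $\lambda$ is the loop with coefficient $b_0$ driven by $\psi+(\lambda-b_0)y_\lambda$. The map from $d$ to $y$ of the latter loop commutes with convolutions. Hence $\psi*y_\lambda=\psi*y_{b_0}+(\lambda-b_0)y_\lambda*y_{b_0}$, that is,

$$
S_\lambda\big(1-(\lambda-b_0)S_{b_0}\big)=S_{b_0}.
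$$

The factor in parentheses cannot vanish, since that would force $S_{b_0}=0$ at the same point. With $r=|I|/2\le b_0$, it follows that $Z=rS_{b_0}$ omits the rays $(-\infty,-1]$ and $[1,\infty)$.

Using the principal square root, define $\Phi=Z/(1+\sqrt{1-Z^2})$. This function is holomorphic, is real on the positive axis, and satisfies $|\Phi|<1$ and $(1+\Phi^2)Z=2\Phi$. Consider

$$
J(s)=\frac{2(s-b_0)\Phi-r(1+\Phi^2)}{s+b_0}=r(1+\Phi^2)\,\frac{(s-b_0)S_{b_0}-1}{s+b_0}.
$$

The first expression shows that $|J|\le4$ in the right half-plane.

By (26), $y_{b_0}=\psi*e_{b_0}$ on $[0,1]$. Also $1/\mathcal L\psi=O(s)$ as $s\to+\infty$. Therefore $S_{b_0}-1/(s-b_0)=O(se^{-s})$ along the real axis, and the second expression gives $J(s)=O(se^{-s})$ there.

Fix $\alpha\in(0,1)$ and $\delta>0$. The function $e^{\alpha s}J(s)$ has exponential type in $\operatorname{Re}s\ge\delta$. It is bounded on the real half-axis, and it is bounded by $4e^{\alpha\delta}$ on $\operatorname{Re}s=\delta$. The Phragmén–Lindelöf principle, applied in the two quadrants and then in the half-plane, bounds it by $4e^{\alpha\delta}$ throughout. Letting $\delta\to0$ and $\alpha\to1$ yields $|J(b_0)|\le4e^{-b_0}$.

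Since $\Phi(b_0)$ is real, $|J(b_0)|\ge r/(2b_0)$. This proves (34). ∎

*Proof of Theorem 2.* Define $h$ by

$$
nh=1-\frac{\ln(400B^2)}B,\qquad\text{so that}\qquad e^{Bh}\ge\frac{e^{B/n}}{400B^2}.\tag{35}
$$

**Part A: Elementary cases.** If $B<20$, then (8) implies (19), because $B^{11/2}e^{-B-1}\ge10^{-7}$ on $[1,20]$. If $h<1/B$, then $e^{B/n}\le400eB^2$, and (8) again implies (19). So assume $B\ge20$ and $h\ge1/B$. Then $n\le B$.

**Part B: Using up the updates.** Take $u_0\equiv1/4$. We show by induction on $j=0,\dots,n$ that either (19) holds for some admissible plant and data, or there is a history ending at $\tau_j\le jh$ on which $y$ is nondecreasing and

$$
b\ge B-\frac j{2B},\qquad \|d\|_{L^2(0,\tau_j)}\le2ja,\qquad y(\tau_j)\le\left(\tfrac14+ja\right)e^{B\tau_j}.\tag{36}
$$

For $j=0$, take $b=B$.

Given such a history, $\theta=a/y(\tau_j)$ is at most $4a=1/(2B)$, so $b-\theta\ge B-1$. By (27) and monotonicity of $y$, every continuation with $\lambda\in[b-\theta,b]$ has a disturbance of norm at most

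$$
2ja+\theta y(\tau_j)+a=2(j+1)a\le\tfrac12 .
$$

Thus all these continuations satisfy (3).

For $j<n$ we have $\tau_j+h\le nh\le1$. Choose the continuation provided by Lemma 6 and run the actual controller on it. There are two cases.

If $\tau_{j+1}\ge\tau_j+h$, the actual trajectory equals the held response up to time $\tau_j+h$, and the disturbance vanishes afterwards. Lemma 5, (30), (35) and $e\sqrt\mu\le3\sqrt B$ give

$$
\sup_t\|u(t)\|\ge\frac{e^{B(1+h)}}{9600B^4}\ge10^{-7}B^{-6}e^{(1+1/n)B}.
$$

If $\tau_{j+1}<\tau_j+h$, stop the trajectory at $\tau_{j+1}$. By (28), the output is still nondecreasing and

$$
y(\tau_{j+1})\le(y(\tau_j)+a)e^{B(\tau_{j+1}-\tau_j)}.
$$

This is a history satisfying (36) for $j+1$.

**Part C: The last law.** Suppose the induction reaches $j=n$. No update remains, so the held responses are the actual responses. By (35) and (36),

$$
\theta=\frac a{y(\tau_n)}\ge\frac{e^{-Bnh}}{8B}=50Be^{-B}.
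$$

For $b_0\in[B-1,B]$, the right side of (34) is at most $16eBe^{-B}<44Be^{-B}$. Lemma 7 with $I=[b-\theta,b]$ therefore yields a continuation that satisfies (3) and has an unbounded state. So (19) holds in this case too. ∎

Lemma 7 also shows that a prior bound such as (3) cannot be dispensed with.

**Proposition 1** *[No finite budget without a bound on the data.]* Let $B\ge5$ and $n\ge0$. For every $n$-update controller there are a constant $\beta\in[B-1,B]$ and a disturbance with $\|d\|_2<\infty$ for which the state starting from $u_0=0$ is unbounded.

*Proof.* For $I=[B-1,B]$, inequality (34) is false. So every history has a continuation whose held response is unbounded, and the disturbance (27) has finite norm. On that continuation, either the state is unbounded or the controller updates at a finite time, which gives a new history. The second alternative can occur at most $n$ times. ∎

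## 7. Conclusion

For the benchmark plant, with exact state measurement and a known bound on the data, $n$ changes of a time-invariant feedback law give the optimal peak exponent $(1+1/n)B$. Backstepping with an NO attains it, and no other choice of linear law improves on it. Order $B/\ln B$ kernel evaluations already bring the peak within a polynomial factor of what is possible with a known coefficient.

The polynomial factors in (1) are not optimized, so the result is informative mainly for large $B$. The lower bound counts changes of the feedback law. It does not cover laws that are nonlinear or time-varying between updates. Measurement noise and output feedback are not treated.

## Appendix A. The Target System

For $u(\cdot,t)\in H^1$ we have $(k*u)_x=k*u_x+k\,y$. Hence

$$
w_t-w_x=(u_t-u_x)-k*(u_t-u_x)+ky=(\beta-k*\beta+k)\,y+d-k*d .
$$

The coefficient of $y$ vanishes by (5), and the boundary values in (7) follow from (6). The case of $L^2$ data follows by density, since on bounded time intervals the solution depends continuously on $(u_0,d,U)$.

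## Appendix B. Response of a Held Law

Consider two held responses on $[\tau,\tau+h]\subset[0,1]$. Let $\eta(s)$ and $\chi(s)$ be the differences of their signals $y$ and $p$ at time $\tau+s$. Both vanish for $s<0$.

By (26), the states differ by $\eta(s)+\chi(x+s-1)$, and the inputs differ by $\eta+\chi$. Substitute these into (9). The feedforward term cancels, and we obtain

$$
\chi=c\eta+\gamma_1*\eta+\gamma_2*\chi,
$$

where

$$
c=\int_0^1g_j\,dx-1,\qquad \gamma_1(s)=\int_0^1G_j(x,s)\,dx,\qquad \gamma_2(s)=g_j(1-s)+\int_0^sG_j(1-\zeta,s-\zeta)\,d\zeta .
$$

Both $\gamma_1$ and $\gamma_2$ belong to $L^1(0,h)$. Solving this Volterra equation with the resolvent of $\gamma_2$ gives $\chi=c\eta+\gamma*\eta$ with $\gamma\in L^1(0,h)$. Neither $c$ nor $\gamma$ depends on the plant coefficient or on the disturbance. This proves (29).
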